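# Sharp Regret Bounds for Smoothing with Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For penalized likelihood regression with correlated Gaussian errors, Gu and Han showed that a modified Mallows' criterion tracks the Kullback–Leibler loss at deterministic tuning parameters near the truth. We bound the loss of the parameters actually selected. We treat one smoothing parameter and covariance families that satisfy conditions on their dimension $d$ and effective sample size $N$. Let $r$ be the unnormalized oracle risk, with $r+d$ at most a small multiple of $N$. Under correct specification and a spline-type trace condition, minimizing the criterion with a suitable cap on the degrees of freedom gives a loss within $O_p(\sqrt r+d+r^2/N)$ of the smallest attainable one. No selection rule improves this order in the worst case. A two-stage variant is asymptotically optimal without the trace condition, provided $r=o(N)$ and both $d$ and the specification error are $o(r)$. Without the cap, the criterion can be inconsistent.

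*AMS subject classifications.* Primary 62G08; secondary 62C20, 62M10.

*Key words and phrases:* correlated data, long memory, Mallows' criterion, oracle inequality, penalized likelihood.

## 1 Introduction

Suppose $Y_i=\eta_0(x_i)+\epsilon_i$, $i=1,\dots,n$, where $\boldsymbol\epsilon\sim N(\mathbf 0,W_0^{-1})$ and $W_0$ is unknown. Given a quadratic roughness functional $J$ and a family $\mathcal W$ of positive definite matrices, one estimates $\eta_0$ by minimizing
$$(\mathbf Y-\boldsymbol\eta)^TW(\mathbf Y-\boldsymbol\eta)+\lambda J(\eta),\tag{1.1}$$
with $\lambda$ and $W\in\mathcal W$ chosen from the data. We absorb the error variance into $W$. The *regret* of a choice is its Kullback–Leibler loss minus the smallest loss attainable by any $(\lambda,W)$ on the same data. This article determines how small the regret can be made. Three families serve as illustrations.

**Example 1.1 (Short memory)** The errors have unknown variance and follow an AR(1) or MA(1) model with parameter $|\theta|\le\bar\theta<1$. Alternatively, they follow the longitudinal model $\epsilon_{sj}=a_{sj}+b_s$, where $a_{sj}\sim N(0,\sigma^2)$ and $b_s\sim N(0,\theta\sigma^2)$ are independent and $\theta\in[0,\bar\theta]$. In the latter case the cluster sizes are bounded, and the number of subjects divided by $n$ stays away from 1. □

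**Example 1.2 (Fractional noise)** The errors are stationary with spectral density proportional to $|2\sin(\omega/2)|^{-2\theta}$, where $|\theta|\le\bar\theta<1/2$. The eigenvalues of $W_0$ may tend to 0 or to $\infty$. □

**Example 1.3 (Unknown spectrum)** The errors are stationary with a spectral density of Hölder smoothness $s>1/2$ taking values in $[2/K,K/2]$. The family $\mathcal W$ consists of the MA($p$) models with spectral densities in $[1/K,K]$, where $p\asymp n^{1/(2s+1)}$. It need not contain $W_0$. □

The closest earlier work is that of Gu and Han, who extended the optimality theory of Li (1986) to (1.1). Their Theorems 4.1 and 4.2 show that certain criteria equal the loss, up to a constant and a relative error $o_p(1)$, along deterministic sequences of tuning parameters. They require $(\operatorname{tr}A)^2=o(n\operatorname{tr}A^2)$ for the smoothing matrix $A$, and they require $W$ to approach $W_0$ at a prescribed rate. They verify these conditions in Example 1.1 and leave misspecification open. Being pointwise, their theorems do not bound the regret.

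For known covariance, Kneip (1994) proved that Mallows' criterion has regret $O(\sqrt r)$, and Bellec and Yang (2020) reduced this to $O(1)$ by averaging smoothers instead of selecting one. Arlot and Bach (2009) and Golubev (2011) treat an unknown scalar variance, and Gendre (2008) gives Kullback–Leibler bounds for independent heteroscedastic data. Under dependence, optimality in quadratic losses was studied by Gu and Ma (2005), Xu and Huang (2012), and Cheng, Ing and Yu (2015). Serra, Krivobokova and Rosales (2018) and Caron, Dedecker and Michel (2021, 2026) obtain rates and risk bounds up to constant factors. To our knowledge, the order of the regret for joint selection has not been determined.

Under the conditions of Section 4, we give a uniform finite-sample version of the expansion of Gu and Han (Theorem 4.1) and an oracle inequality with leading constant one (Theorem 4.2). The latter allows a growing number of covariance parameters, unbounded spectra and mild misspecification. Theorem 5.1 gives a lower bound for all selection rules. Under correct specification, the bounds match whenever either the dimension or a certain trace ratio is bounded.

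Sections 2 and 3 set up the estimates and the selection rules. Section 4 proves the upper bounds and treats the examples, and Section 5 proves the lower bound. Section 6 shows that unrestricted minimization can fail. Section 7 lists limitations, and the Appendix proves three lemmas.

## 2 Penalized Likelihood Estimation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|W|$ for the determinant. Constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise.

The fitted vector of (1.1) has the form $X\boldsymbol\beta$ with penalty $\boldsymbol\beta^TQ\boldsymbol\beta$, where $Q\ge0$. After minimizing the penalty over coefficients that give the same fit, we may take $X$ to have full column rank. The fit is then $\tilde A\mathbf Y$, where
$$F=X(X^TWX+\lambda Q)^{-1}X^T,\qquad \tilde A=FW,\qquad A=W^{1/2}FW^{1/2}.\tag{2.1}$$
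Nothing else is assumed about $X$ or $Q$.

For fixed $W$, the matrices $A(\lambda,W)$ have common eigenvectors. Each eigenvalue $a_i(\lambda)$ is either zero or of the form $1/(1+\lambda\rho_i)$ with $\rho_i\ge0$. We let $\lambda$ range over $[0,\infty]$ by continuity.

Let primes denote quantities computed at $(\lambda,W')$. The resolvent identity $F-F'=F'(W'-W)F$ gives
$$F'=TF,\qquad I-\tilde A'=T(I-\tilde A),\qquad T=I-F'(W'-W),\tag{2.2}$$
and $\|F'\|\le\|W'^{-1}\|$.

## 3 Tuning Parameter Selection

Twice the Kullback–Leibler divergence of the fitted law from the true one is
$$L(\lambda,W)=\ell(\lambda,W)+D(W),\tag{3.1}$$
where
$$\ell=\|W^{1/2}(\tilde A\mathbf Y-\boldsymbol\eta_0)\|^2,\qquad D(W)=\operatorname{tr}(WW_0^{-1}-I)-\log|WW_0^{-1}|.$$
We do not divide by $n$. For $q=1,2$, define
$$G_q(\lambda,W)=S_q-\log|W|+(q+1)\operatorname{tr}A^q,\qquad S_q=\|(I-A^q)W^{1/2}\mathbf Y\|^2.\tag{3.2}$$

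The score $U=G_1$ is the criterion of Gu and Han. When the variance is free, minimizing $U$ over a common rescaling of $(\lambda,W)$ gives their profiled criterion $V$, up to normalization and a constant. On our scale, their $V_*$ adds $2(\operatorname{tr}A)^2/(n-\operatorname{tr}A)$. The score $G_2$ applies the smoother twice, so that its bias involves $\operatorname{tr}A^2$, which the risk always controls.

**Rule $q$.** Fix a cap $k\ge1$, and call $(\lambda,W)$ *feasible* if $\operatorname{tr}A^q\le k$.

1. Let $(\tilde\lambda,\hat W)$ minimize $G_q$ over all feasible pairs in $[0,\infty]\times\mathcal W$.
2. Let $\hat\lambda$ minimize $U(\lambda,\hat W)$ over those $\lambda$ for which $(\lambda,\hat W)$ is feasible.

For $q=1$ the second step is redundant, so Rule 1 is the method of Gu and Han with a cap. If minima are not attained, minimization to within 1 suffices (Remark 4.1).

## 4 Finite-Sample Optimality

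### 4.1 General Theory

Put $\bar W=W_0^{-1/2}WW_0^{-1/2}$. If $e^{y_1},\dots,e^{y_n}$ are the eigenvalues of $W^{-1}W'$, set
$$\delta(W,W')=\max_i|y_i|,\qquad H(W,W')=\sum_i\log\cosh(y_i/2).$$
These are Thompson's metric and twice the Bhattacharyya distance. Write $H(W)=H(W,W_0)$, and note that $H(W)\le D(W)/2$. Define
$$\mathcal W_k=\{W\in\mathcal W:H(W)\le16k\log(e+\|\bar W\|)\}.$$
The following conditions involve numbers $N\le n$ and $d\ge1$, and they concern only the covariances.

**Condition D.1** For $W,W'\in\mathcal W_k$, one has $\|\bar W-I\|\le1/2$ and $\|\bar W-\bar W'\|\le N^{-1/2}\|\bar W-\bar W'\|_F$.

Thus a change of parameters is spread over at least $N$ directions.

**Condition D.2** For $t>0$ and integers $j\ge1$, the set $\{\bar W:W\in\mathcal W_k,\ \|\bar W-I\|_F\le t\}$ is a union of at most $e^{dj}$ sets of Frobenius diameter at most $2^{-j}t$.

**Condition D.3** For $h\ge32k$, the set $\{W\in\mathcal W:H(W)\le h\}$ is a union of at most $e^{h/16}$ sets of $\delta$-diameter at most $1/n$.

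Condition D.2 says that the local dimension is of order $d$. Condition D.3 is a crude global bound, which holds in the examples once $k\ge Cd\log n$.

The mean and the penalty enter through
$$R(\lambda)=E\ell(\lambda,W_0),\qquad r=1+\min_\lambda R(\lambda),\qquad \tau=\max\Big\{1,\ \sup_\lambda\frac{\operatorname{tr}A(\lambda,W_0)}{1+R(\lambda)}\Big\}.$$
Since $R(\lambda)\ge\operatorname{tr}A^2(\lambda,W_0)$, the trace ratio $\tau$ is bounded whenever $\operatorname{tr}A\le C(1+\operatorname{tr}A^2)$. This holds for spline-type eigenvalues, that is, when boundedly many $\rho_i$ vanish and the others are of the order of a common multiple of $i^\beta$ with $\beta>1$.

To measure misspecification, fix any $W_*\in\mathcal W$ and put
$$B=\max\{\|\bar W_*-I\|_F^2,\ N\|\bar W_*-I\|^2\}.$$
One may take $B=0$ if $W_0\in\mathcal W$.

An invertible linear transformation of the data, with the corresponding changes in $X$ and $\mathcal W$, preserves $L$, $S_q$, $\operatorname{tr}A^q$, $H$ and $\delta$. It shifts $G_q$ by a constant. *In the lemmas and proofs of this subsection we therefore take $W_0=I$* and write $\mathbf Y=\boldsymbol\eta_0+\mathbf z$.

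If $\|W-I\|\le1/2$, then $H(W)\asymp D(W)$ and $\|W-I\|_F^2/3\le D(W)\le\|W-I\|_F^2$. Hence $\|W-I\|_F^2\le Ck$ on $\mathcal W_k$. If $B\le k\le cN$, then $W_*\in\mathcal W_k$, and Condition D.1 applied to $W$ and $W_*$ gives
$$\|W-I\|\le\omega(W):=\frac{\|W-I\|_F+2\sqrt B}{\sqrt N}\le C\sqrt{k/N}\le1,\qquad W\in\mathcal W_k.\tag{4.1}$$

Define
$$Z_0(W)=\mathbf z^T(W-I)\mathbf z-\operatorname{tr}(W-I),\qquad b_q=2\operatorname{tr}\{(W-I)A^q\},$$
and $f_q=S_q-\mathbf z^TW\mathbf z+(q+1)\operatorname{tr}A^q+b_q$. Then
$$G_q-\|\mathbf z\|^2=D+Z_0+f_q-b_q,\tag{4.2}$$
$$Ef_q=\|W^{1/2}(I-\tilde A^q)\boldsymbol\eta_0\|^2+\|W^{1/2}\tilde A^q\|_F^2+(q-1)\operatorname{tr}\tilde A^q.\tag{4.3}$$
In particular, $Ef_1=E\ell$.

Below, $f$ stands for any of $\ell,f_1,f_2$. In each case $R(\lambda)\le Ef(\lambda,I)\le4R(\lambda)$. Expanding the squares shows that
$$Z_f:=f-Ef=\mathbf v^T\mathbf z+\mathbf z^TM\mathbf z-\operatorname{tr}M,\tag{4.4}$$
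where $\mathbf v=W\pi_1(\tilde A)(I-\tilde A)\boldsymbol\eta_0$ and $M=W\pi_2(\tilde A)\tilde A$ is symmetric. The polynomials $\pi_1,\pi_2$ depend only on which $f$ is meant.

The next three lemmas are proved in the Appendix.

**Lemma 4.1** *Let $\|W-I\|\le1/2$ and $\|W'-I\|\le1/2$, and write $R=R(\lambda)$.*

*(a) At $(\lambda,W)$ one has $E\ell\asymp R$, $\operatorname{tr}A^2\le CR$ and $\operatorname{tr}A\le C\tau(1+R)$. Also $|Ef(\lambda,W)-Ef(\lambda,I)|\le C\|W-I\|R$.*

*(b) One has $\|\mathbf v\|+\|M\|_F\le C\sqrt R$ and $\|M\|\le C$. The differences of $(\mathbf v,M)$ between $(\lambda,W)$ and $(\lambda,W')$ obey the same bounds multiplied by $\|W-W'\|$.*

*(c) For fixed $W$ and $t,\rho>0$, the set $\{\lambda:R(\lambda)\le t\}$ splits into at most $1+Ct/\rho^2$ sets, within each of which $\|\mathbf v-\mathbf v'\|+\|M-M'\|_F\le\rho$.*

**Lemma 4.2** *Assume Conditions D.1 and D.2 and $k\le cN$. Fix $u\ge1$ and $\kappa\in(0,1]$. With probability at least $1-Ce^{-u}$, the following hold for all $\lambda$ and all $W\in\mathcal W_k$.*

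*(a) $|Z_0(W)|\le\kappa D(W)+C(d+u)/\kappa$.*

*(b) $|Z_f(\lambda,W)|\le\kappa R(\lambda)+C(d+u)/\kappa$, and $|Z_f(\lambda,I)|\le\kappa R(\lambda)+Cu/\kappa$.*

*(c) If $B\le k$, then $|Z_f(\lambda,W)-Z_f(\lambda,I)|\le C\omega(W)\{R(\lambda)+d+u\}+C$.*

**Lemma 4.3** *Assume Condition D.3 and $n\ge C$. With probability at least $1-Ce^{-2k}$, every feasible pair with $W\notin\mathcal W_k$ has $G_q-\|\mathbf z\|^2>k$.*

**Theorem 4.1** *Assume Conditions D.1 and D.2 and $k\le cN$. Fix $u\ge1$ and $\kappa\in(0,1]$. With probability at least $1-Ce^{-u}$, simultaneously for all $\lambda\in[0,\infty]$ and $W\in\mathcal W_k$,*
$$\big|U-L-\boldsymbol\epsilon^TW_0\boldsymbol\epsilon+\log|W_0|+2\operatorname{tr}\{A(W^{1/2}W_0^{-1}W^{1/2}-I)\}\big|\le\kappa L+C(d+u)/\kappa .$$

*Proof.* By (4.2) and $Ef_1=E\ell$, the left side is $|Z_0+Z_{f_1}-Z_\ell|$. Lemma 4.2 with parameter $\kappa'$ bounds this by $2\kappa'(R+D)+C(d+u)/\kappa'$. Lemma 4.1(a), together with Lemma 4.2(b) at a small constant parameter, gives $R+D\le CL+C(d+u)$. Take $\kappa'=c\kappa$. □

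When $\mathcal W$ is a single point and $N=n$, Conditions C.2 and C.3 of Gu and Han make the trace term negligible, and one recovers their Theorem 4.1.

The next theorem is the main result. It is sharper than what Theorem 4.1 alone would yield, since that route loses a term $\sqrt{rd}$. Put $\tau_1=\tau$, $\tau_2=1$, and
$$\bar r=r+B+d+u,\qquad \mathcal E=d+u+\tau_q^2\bar r^2/N.$$

**Theorem 4.2** *There are absolute constants $c,C$ with the following property. Let $q\in\{1,2\}$ and $u\ge1$. Assume Conditions D.1–D.3, $\tau_q\bar r\le ck$ and $\tau_q^2k\le cN$. Then, with probability at least $1-Ce^{-u}$, Rule $q$ satisfies*
$$L(\hat\lambda,\hat W)\le\inf_{\lambda\in[0,\infty],\,W\in\mathcal W}L(\lambda,W)+C\Delta,$$
*where*
$$\Delta=\sqrt{\bar ru}+\sqrt{B+\mathcal E}\,\Big\{\sqrt{\mathcal E}+\min\big(\tau\bar r/\sqrt N,\ \sqrt{\bar r}\big)\Big\}.$$
*On the same event, $D(\hat W)\le C(B+\mathcal E)$ and $r/4-C(d+u)\le\inf L\le C\bar r$.*

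*Proof.* Put
$$\Xi=\sqrt{\mathcal E(B+\mathcal E)},\qquad \kappa_1=\tfrac14\sqrt{\mathcal E/(B+\mathcal E)}.$$
Then $\kappa_1B\le\Xi$, $\mathcal E/\kappa_1=4\Xi$, and $\Xi\le B+\mathcal E\le2\bar r$. We work on the event of Lemma 4.3 and the events of Lemma 4.2 for $\kappa=1/2$, $\kappa_1$ and $\sqrt{u/\bar r}$.

For $W\in\mathcal W_k$, Lemma 4.1(a) gives $\operatorname{tr}A^q\le C\tau_q(1+R)$. So, for $c$ small, every pair used below with $W\in\mathcal W_k$ and $R(\lambda)\le C\bar r$ is feasible. By (4.1) and Lemmas 4.1(a) and 4.2(c),
$$|f(\lambda,W)-f(\lambda,I)|+|b_q(\lambda,W)|\le C\tau_q\omega(W)(R+d+u)+C.\tag{4.5}$$
Here $\tau_q\omega(W)\le C\sqrt c$. Using Lemma 4.2(a, b) with $\kappa=1/2$, we obtain on $\mathcal W_k$
$$R/4-C(d+u)\le f\le5R+C(d+u),\tag{4.6}$$
and, for both $\Lambda=L$ and $\Lambda=G_q-\|\mathbf z\|^2$,
$$(R+D)/4-C(d+u)\le\Lambda\le5(R+D)+C(d+u).\tag{4.7}$$
Since $\omega^2\le C(D+B)/N$, one has $C\tau_q\omega\bar r\le\kappa_1(D+B)+C'\mathcal E/\kappa_1$. Therefore, whenever $R(\lambda)\le C\bar r$,
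$$|f(\lambda,W)-f(\lambda,I)|+|b_q|\le\kappa_1D(W)+C\Xi,\qquad |Z_0(W)|\le\kappa_1D(W)+C\Xi.\tag{4.8}$$

*Step 1: localization.* Let $\lambda_*$ minimize $R$. By (4.7), $G_q(\lambda_*,W_*)-\|\mathbf z\|^2\le C\bar r\le k$. Lemma 4.3 forces $\hat W\in\mathcal W_k$, and then (4.7) gives $R(\tilde\lambda)\le C\bar r$.

*Step 2: the covariance.* Let $D_*=\inf_{\mathcal W_k}D$, so that $D_*\le B$. For $W\in\mathcal W_k$ we have $G_q(\tilde\lambda,\hat W)\le G_q(\tilde\lambda,W)$. Substitute (4.2) and (4.8). The term $f_q(\tilde\lambda,I)$ cancels, leaving
$$(1-2\kappa_1)D(\hat W)\le(1+2\kappa_1)D(W)+C\Xi .$$
Taking the infimum over $W$ gives
$$D(\hat W)\le D_*+C\Xi\le C(B+\mathcal E),\qquad \kappa_1D(\hat W)\le C\Xi.\tag{4.9}$$

*Step 3: the smoothing parameter.* The value $\hat\lambda$ minimizes $g(\lambda)=(f_1-b_1)(\lambda,\hat W)$ over feasible $\lambda$. Bound $|b_1|/2$ both by $\|\hat W-I\|\operatorname{tr}A$ and by $\|\hat W-I\|_F\|A\|_F$. With (4.1) and (4.9), this yields
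$$|b_1(\lambda,\hat W)|\le C\sqrt{B+\mathcal E}\,\min\{\tau(1+R)/\sqrt N,\ \sqrt R\}.\tag{4.10}$$
By (4.6) and (4.10),
$$R(\hat\lambda)/4-C\{\bar rR(\hat\lambda)\}^{1/2}-C\bar r\le g(\hat\lambda)\le g(\lambda_*)\le C\bar r,$$
so $R(\hat\lambda)\le C\bar r$.

For any $\lambda$ with $R(\lambda)\le C\bar r$, Lemma 4.2(b) with $\kappa=\sqrt{u/\bar r}$ gives $|f_1(\lambda,I)-\ell(\lambda,I)|\le C\sqrt{\bar ru}$. Together with (4.8)–(4.10), this shows $|g(\lambda)-\ell(\lambda,I)|\le C\Delta$. Consequently
$$\ell(\hat\lambda,I)\le\ell(\lambda,I)+C\Delta\quad\text{whenever }R(\lambda)\le C\bar r.\tag{4.11}$$

*Step 4: comparison with the oracle.* By (4.7), $L(\lambda_*,W_*)\le C\bar r$, so only pairs with $L(\lambda,W)\le C\bar r$ matter in the infimum. Such a pair has $H(W)\le D(W)/2\le k$. Hence $W\in\mathcal W_k$, and (4.7) gives $R(\lambda)\le C\bar r$ as well as the stated lower bound on $\inf L$. By (4.8),
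$$L(\lambda,W)\ge\ell(\lambda,I)+(1-\kappa_1)D(W)-C\Xi\ge\ell(\lambda,I)+D_*-C\Xi .$$
By (4.8) and (4.9), $L(\hat\lambda,\hat W)\le\ell(\hat\lambda,I)+D_*+C\Xi$. Since $\Xi\le\Delta$, (4.11) finishes the proof. □

**Corollary 4.1** *Assume Conditions D.1–D.3 and $\tau_q^2k\le cN$.*

*(a) Suppose $W_0\in\mathcal W$ and $\tau_q\bar r\le ck$. With probability at least $1-Ce^{-u}$, the regret is at most*
$$C\{\sqrt{ru}+d+u+\tau^2r^2/N\}\ \text{ for Rule 1},\qquad C\{\sqrt{ru}+\tau(d+u+r^2/N)\}\ \text{ for Rule 2}.$$
*For Rule 2 it is also at most $C_{d,u}\{\sqrt r+\min(\tau,\sqrt{N/r})\,r^2/N\}$.*

*(b) Along a sequence of problems with $d+B=o(r)$ and $r=o(k)$, Rule 2 satisfies $L(\hat\lambda,\hat W)/\inf L\to1$ in probability. If $\tau$ is bounded, this holds for both rules, and $B=o(r)$ may be weakened to $B=O(r)$.*

*Proof.* For (a), set $B=0$ in $\Delta$ and use $\tau_q^2\bar r^2/N\le2\tau_q^2r^2/N+2(d+u)$. For the last bound, use $\sqrt{\mathcal E}\le C_{d,u}(1+r/\sqrt N)$. For (b), let $u\to\infty$ with $u=o(r)$. Then $\mathcal E=o(r)$, hence $\Delta=o(r)$, while $\inf L\ge r/4-o(r)$. □

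**Remark 4.1** The proof uses minimality only against competitors with $W\in\mathcal W_k$ and $R(\lambda)\le C\bar r$, and each comparison tolerates a slack of $C\mathcal E$. Approximate minimizers are therefore covered. So is the capped minimizer of $V_*$, with $q=1$: its extra term is nonnegative, and at these competitors it is at most $4(\operatorname{tr}A)^2/n\le C\mathcal E$. □

### 4.2 Short-Memory Models

In the rest of Section 4, constants may depend on the covariance family, but not on $n$, $X$, $Q$ or $\boldsymbol\eta_0$.

**Proposition 4.1** *Let $\mathcal W$ consist of the matrices $W_\gamma=e^{\gamma_1}W_\theta$, where $\gamma=(\gamma_1,\theta)\in\mathbb R\times\Theta$ and $\Theta$ is a fixed bounded subset of a Euclidean space. Let $W_0=W_{\gamma_0}$. Suppose that, for some $a_n\ge1$,*
$$\delta(W_\theta,W_{\theta'})\le a_n\|\theta-\theta'\|,\qquad H(W_\gamma,W_{\gamma'})\ge cn\min(1,\|\gamma-\gamma'\|^2).\tag{4.12}$$
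*Then Conditions D.1–D.3 hold with $N\asymp n/a_n^2$ and $d\asymp\log(ea_n)$ whenever $C\log n\le k\le cN$.*

*Proof.* Write $t=\|\gamma-\gamma_0\|$ and $\delta=\delta(W_\gamma,W_0)$, so $\delta\le2a_nt$. For $t\ge Ca_n$, all log-eigenvalues of $\bar W_\gamma$ have modulus at least $t/2$, so $H(W_\gamma)\ge cnt$. With (4.12), this gives $H(W_\gamma)\ge cnt/a_n$ for all $t\ge1$. It follows that, for all $\gamma$,
$$H(W_\gamma)\ge c(n/a_n^2)\min(\delta,\delta^2).$$
On $\mathcal W_k$ we have $H\le16k(2+\delta)$, which forces $\delta\le1/3$ and $\|\bar W-I\|\le1/2$.

For two members of $\mathcal W_k$, $H(W,W')\asymp\|\bar W-\bar W'\|_F^2\le Ck$. Hence (4.12) gives
$$c\sqrt n\|\gamma-\gamma'\|\le\|\bar W-\bar W'\|_F\le\sqrt n\|\bar W-\bar W'\|\le C\sqrt n\,a_n\|\gamma-\gamma'\|.$$
This proves Condition D.1, and partitioning the parameters into cubes proves Condition D.2. Finally, $H\le h$ implies $t\le1+Ca_nh/n$. That ball splits into $(Cnh)^C\le e^{h/16}$ sets of diameter at most $1/(2na_n)$, which gives Condition D.3. □

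To check the second part of (4.12), let $\Sigma=W^{-1}$ and $\Sigma'=W'^{-1}$. Since $\log\cosh y\ge\frac12\tanh^2y$,
$$H(W,W')\ge\tfrac12\|(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}\|_F^2\ge\frac{\|\Sigma-\Sigma'\|_F^2}{2\|\Sigma+\Sigma'\|^2}.\tag{4.13}$$

In Example 1.1, take $W_\theta^{-1}$ to be the correlation matrix. This matrix, its inverse and its derivative in $\theta$ have bounded norms, so $a_n=O(1)$. At least $cn$ of its off-diagonal entries equal a bi-Lipschitz function $\varrho(\theta)$, namely $\theta$, $\pm\theta/(1+\theta^2)$ or $\theta/(1+\theta)$. Rescale the two marginal variances to $1$ and $v=e^{-|\gamma_1-\gamma_1'|}$. Then
$$\|\Sigma-\Sigma'\|_F^2\ge cn\{(1-v)^2+(\varrho-v\varrho')^2\}\ge c'n\min(1,\|\gamma-\gamma'\|^2),$$
and (4.12) follows.

Thus $N\asymp n$ and $d=O(1)$. With $k=cn$, Rule 2 is asymptotically optimal for every design, penalty and mean such that $r\to\infty$ and $r=o(n)$. For bounded $\tau$, both rules have regret $O_p(\sqrt r+r^2/n)$.

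Gu and Han evaluate the loss at the true $\sigma^2$, and the same bounds hold for that loss. Indeed, (4.9) and (4.12) give $\hat\sigma^2/\sigma^2=1+O(\sqrt{\mathcal E/n})$. Rescaling $(\hat\lambda,\hat W)$ by this factor preserves the fit, changes $\ell$ by at most $C\bar r\sqrt{\mathcal E/n}\le C\mathcal E$, and leaves $D\le C\mathcal E$.

### 4.3 Fractional Noise

In Example 1.2, put $\psi_\theta(\omega)=|2\sin(\omega/2)|^{-2\theta}$. For a unit vector $\mathbf w$, let $P(\omega)=|\sum_jw_je^{ij\omega}|^2$, so that $P\le n$ and $\int_{-\pi}^\pi P=2\pi$. Restricting the integral to $|\omega|\ge1/n$ shows that $\int P\psi_\theta\ge c/n$.

Fix $K$ with $K(1-2\bar\theta)>2$. Splitting at $|\omega|=n^{-K}$ gives
$$\Big|\frac{\partial}{\partial\theta}\int P\psi_\theta\Big|\le C\log n\int P\psi_\theta+Cn\int_0^{n^{-K}}\omega^{-2\bar\theta}|\log\omega|\,d\omega\le C\log n\int P\psi_\theta .$$
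As $\int P\psi_\theta$ is proportional to $\mathbf w^T\Sigma_\theta\mathbf w$, the first part of (4.12) holds with $a_n=C\log n$.

Differencing the series cannot increase the Bhattacharyya distance. The differenced series has a bounded spectral density, a log-variance that is Lipschitz in $\theta$, and lag-one correlation $(\theta-1)/(2-\theta)$. The argument following (4.13) therefore gives the second part of (4.12).

Hence $N\asymp n/\log^2n$ and $d\asymp\log\log n$. With $k=cN$, Rule 2 is asymptotically optimal when $\log\log n\ll r\ll n/\log^2n$. In particular, a uniform bound on the eigenvalues of $W$, which Gu and Han suggested might be decisive, is not needed for asymptotic optimality of this rule.

### 4.4 Unknown Spectrum

In Example 1.3, all covariance matrices have eigenvalues in $[c,C]$. Each norm of $\bar W-\bar W'$ is thus comparable to the same norm of $\Sigma-\Sigma'$, and $H(W)\asymp\|\bar W-I\|_F^2$.

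Differences within the family lie in the $(p+1)$-dimensional space of symmetric banded Toeplitz matrices. If such a matrix $\Gamma$ has diagonals $t_j$, then
$$\|\Gamma\|^2\le\Big(\sum_{|j|\le p}|t_j|\Big)^2\le\frac{2p+1}{n-p}\|\Gamma\|_F^2 .$$
This gives the second part of Condition D.1 with $N\asymp n/p$. Jackson's approximation theorem supplies a member of the family whose spectral density is uniformly within $Cp^{-s}$ of the truth, so $B\le Cnp^{-2s}\le Cp$.

Let $Cp\log n\le k\le cN$. Comparison with $W_*$ gives $\|\bar W-I\|\le C\sqrt{(k+B)/N}\le1/2$ on $\mathcal W_k$. Volume comparison gives Condition D.2 with $d\asymp p$, and Condition D.3 with $(Cn)^{p+1}$ sets. With $k=cN$, Rule 2 is therefore asymptotically optimal when $n^{1/(2s+1)}\ll r\ll n^{2s/(2s+1)}$, although the family may be misspecified.

## 5 Lower Bound

A selection rule is now any possibly randomized map from $\mathbf Y$ to $[0,\infty]\times\mathcal W$.

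**Theorem 5.1** *Let $N,d,h,t$ be positive integers with $h\ge C$, $t^2h\le cN$ and $2\le d\le cN$. There are a model $(X,Q,\mathcal W)$ and a class of truths $(\boldsymbol\eta_0,W_0)$ with the following properties.*

*(a) Each truth has $W_0\in\mathcal W$, $r\le Ch$ and $\tau\le Ct$, and it satisfies Conditions D.1–D.3 for $d+C\log N\le k\le cN$.*

*(b) For every selection rule, there is a truth in the class under which, with probability at least $c$,*
$$L(\hat\lambda,\hat W)-\inf L\ge c(\sqrt h+d+th^2/N).$$

Together with Corollary 4.1(a), this identifies the worst-case order of the regret when $r+d$ is at most a small multiple of $N$. For bounded $\tau$ it is $\sqrt r+d+r^2/N$, attained by both rules. For bounded $d$ and $\tau\le c\sqrt{N/r}$ it is $\sqrt r+\tau r^2/N$, attained by Rule 2.

Near ties are a known source of square-root regret; see Bellec and Zhang (2021). Our first construction creates a tie along a single penalty path and lets an unidentifiable variance break it.

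*Proof.* We give one model forcing $\sqrt h+th^2/N$ and another forcing $d$, and use the one with the larger bound.

*First model.* Let $n=N$ and $\mathcal W=\{wI:w>0\}$. The conditions hold with this $N$ and dimension 2, by direct calculation and Proposition 4.1.

Divide the coordinates into four blocks of sizes $n_1=n_2=h$, $n_3=t^2h$ and $n_4=N-(2+t^2)h$. Let $X$ consist of the coordinate vectors of the first three blocks. Let $Q$ be diagonal with values $\zeta$, $1$ and $t/\zeta$ on these blocks, where $\zeta$ is a small absolute constant. With $\nu=\lambda/w$, the fit multiplies the blocks by
$$a_1=\frac1{1+\zeta\nu},\qquad a_2=\frac1{1+\nu},\qquad a_3=\frac\zeta{\zeta+t\nu},\qquad a_4=0 .$$

Put $\vartheta=h/N$, and take $c$ small enough that $t\vartheta\le\zeta$. Let $y_2=y\in[2,4]$, and $y_j=1+\vartheta$ for $j\ne2$. Draw a fair sign $s$ and set $\sigma^2=1+s\vartheta$. Given $s$, draw the coordinates of $\boldsymbol\eta_0$ in block $j$ independently from $N(0,y_j-\sigma^2)$.

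The blocks $\mathbf Y_j\sim N(\mathbf 0,y_jI)$ are then independent of $s$. Given $(\mathbf Y,s)$,
$$\boldsymbol\eta_{0j}=\beta_j\mathbf Y_j-s\vartheta\mathbf Y_j/y_j+\boldsymbol\xi_j,\qquad\beta_j=1-1/y_j,\tag{5.1}$$
where the coordinates of $\boldsymbol\xi$ are independent centered normals, with variance at least $1/4$ in block 2.

To choose $y$, consider
$$\Phi_y(\nu)=h^{-1}\sum_{j\le3}n_jy_j\{a_j(\nu)-\beta_j\}^2.$$
Its first term is $1+O(\zeta)$ for $\nu\le10$, and its third is $O(\zeta^2)$ for $\nu\ge1/3$. Direct substitution gives three facts.

- For all $y\in[2,4]$, $\Phi_y(1/(y-1))=1+O(\zeta)$, whereas $\Phi_y\ge1.18-O(\zeta)$ on $[4,10]$.
- $\Phi_2(\infty)=1/2+O(\zeta)$, whereas $\Phi_2\ge1-O(\zeta)$ on $[0,4]$.
- $\Phi_4\ge4(3/4-1/11)^2>1.7$ on $[10,\infty]$.

So $\min_{[0,4]}\Phi_y-\min_{[10,\infty]}\Phi_y$, which is continuous in $y$, changes sign. Fix $y$ at a zero. Then $\Phi_y$ has global minimizers $\nu_-\le4$ and $\nu_+\ge10$, with minimum value at most 2.

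Let $\hat\nu$ be the value chosen by a rule. Set $\nu'=\nu_-$ if $\hat\nu\ge7$, and $\nu'=\nu_+$ otherwise. The differences $\alpha_j=a_j(\hat\nu)-a_j(\nu')$ have a common sign, with $|\alpha_2|\ge c$ and $|\alpha_3|\ge c/t$. For $e(\nu)=\|\tilde A\mathbf Y-\boldsymbol\eta_0\|^2$, (5.1) gives
$$\begin{aligned}e(\hat\nu)-e(\nu')={}&\sum_{j\le3}\big[\{a_j(\hat\nu)-\beta_j\}^2-\{a_j(\nu')-\beta_j\}^2\big]\|\mathbf Y_j\|^2\\&+2s\vartheta\sum_{j\le3}\alpha_j\|\mathbf Y_j\|^2/y_j-2\sum_{j\le3}\alpha_j\mathbf Y_j^T\boldsymbol\xi_j .\end{aligned}$$

By Chebyshev's inequality, with probability at least $0.9$ the three ratios $\|\mathbf Y_j\|^2/(n_jy_j)$ are within $10/\sqrt h$ of 1. Condition on such a $\mathbf Y$ and on the rule's randomization. The first term is at least $-C\sqrt h$, because $\nu'$ minimizes $\Phi_y$. The second is at least $c\vartheta n_3/t=cth^2/N$ for one of the two equally likely signs. Given that sign, the third is centered normal with variance at least $ch$, so it exceeds $(C+1)\sqrt h$ with probability bounded below. Thus, with probability at least an absolute constant,
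$$e(\hat\nu)-\min e\ge c(\sqrt h+th^2/N).\tag{5.2}$$

Take as the class the truths with $\sigma^2=1\pm\vartheta$, $\|\boldsymbol\eta_0\|^2\le7h$ and $\|\boldsymbol\eta_{02}\|^2\ge h/2$. It has prior probability $1-O(1/h)$. On this class $r\le1+R(\infty)\le Ch$, and
$$R\ge ch+n_3a_3^2,\qquad \operatorname{tr}A\le2h+n_3a_3\le2h+t(h+n_3a_3^2),$$
so $\tau\le Ct$.

For fixed $\nu$, the minimum of $L$ over $w$ is $N\log\{1+e(\nu)/(N\sigma^2)\}$. Since $\min e\le\|\boldsymbol\eta_0\|^2\le N$, the regret is at least $c\min\{e(\hat\nu)-\min e,\ N\}$. Averaging over the prior and using (5.2), we find a truth in the class with the required property.

*Second model.* This is the standard hypercube argument of Assouad. Take $d$ blocks of size $N$. Let $\mathcal W$ consist of the $2^d$ matrices equal to $\exp(s_j/\sqrt N)I$ on block $j$, where $s_j=\pm1$. Let $\boldsymbol\eta_0=\mathbf 0$, let $X$ have one column, and let $Q=1$. The conditions hold by counting, $r=\tau=1$, and $\inf L=0$.

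The two possible laws of a block have bounded Kullback–Leibler divergence. Under independent fair signs, any rule therefore gets each sign wrong with probability at least $c$. The number of errors is at most $d$ and has mean at least $cd$, so it is at least $cd/2$ with probability at least $c/2$. Each error contributes $N(e^{\pm2/\sqrt N}-1\mp2/\sqrt N)\ge1$ to $D(\hat W)$. □

## 6 Example

Cross-validation that ignores positive correlation is known to undersmooth (Hart, 1991). Without the cap, this can also happen when the correlation is correctly modeled.

Take the longitudinal model with $p$ subjects, a fixed number $m\ge2$ of observations per subject, $\sigma^2=1$ and true parameter $\theta_0$. Let $x_{sj}=s/p$, and fit a cubic smoothing spline. Write $W_\theta$ for the precision matrix at $\sigma^2=1$. The criterion that Gu and Han recommend is, on our scale,
$$V_\alpha=n\log(S_1/n)-\log|W_\theta|+2\alpha n\operatorname{tr}A/(n-\operatorname{tr}A),\qquad\alpha\ge1,$$
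with $V_1=V_*$.

**Proposition 6.1** *Suppose $\log(1+m\theta_0)>m\log(1-1/m)+2\alpha m/(m-1)$. There is $c_0>0$ such that, with probability tending to one, every minimizer of $V_\alpha$ over $[0,\infty]\times[0,\bar\theta]$ has $L>c_0n$. The same holds for $U$ with known $\sigma^2$ if $1+m\theta_0>e$.*

*Proof.* At $(\lambda,\theta)=(0,0)$, the fit consists of the subject means. So $\operatorname{tr}A=p$ and $S_1\sim\chi^2_{n-p}$, and in probability
$$V_\alpha/n\to\log(1-1/m)+2\alpha/(m-1),\qquad U/n\to1+1/m.$$

Now consider any pair with $L\le c_0n$. With $v=(1+m\theta_0)/(1+m\theta)$, one has $D=p(v-1-\log v)$, so $v=1+O(\sqrt{c_0})$. The triangle inequality gives $\sqrt{S_1}\ge\|W_\theta^{1/2}\boldsymbol\epsilon\|-\sqrt{c_0n}$. Hence $S_1/n\ge1-O(\sqrt{c_0})-o_p(1)$, uniformly over these pairs. Both $V_\alpha/n$ and $U/n-1$ are then at least
$$m^{-1}\log(1+m\theta_0)-O(\sqrt{c_0})-o_p(1).$$
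For small $c_0$, this exceeds the corresponding limit at $(0,0)$. □

For $m=5$, the criterion $V_*$ fails as soon as $\theta_0\ge0.6$, and every fixed $\alpha$ fails for large enough $\theta_0$. By contrast, the capped rules have loss $O_p(r)$, and $r=O(n^{1/5})$ when $J(\eta_0)<\infty$. The pointwise theorems of Gu and Han are not contradicted, but they do not extend to the unrestricted minimizer.

## 7 Discussion

For spline-type smoothers and a correctly specified family, an unknown covariance adds $d+r^2/N$ to the order $\sqrt r$ of the regret. The first term is the cost of estimating the covariance parameters. The second comes from confounding between weak signal and noise.

The results are limited to Gaussian errors and one smoothing parameter. Misspecification is covered only when $B$ is small relative to $N$, which excludes a fixed wrong model as $n\to\infty$. When both $d$ and $\tau$ diverge, the upper and lower bounds need not match. We have not computed the constants. For Rule 2, or for bounded $\tau$, any cap satisfying Conditions D.1–D.3 with $\bar r\ll k\ll N$ works asymptotically, but its choice in small samples remains to be studied.

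## Appendix

**Proof of Lemma 4.1.** Part (a) is a quantitative form of Lemmas 4.1 and 4.2 of Gu and Han. In (2.2), $\|T-I\|\le2\|W'-W\|$. Applying (2.2) in both directions between $I$ and $W$ gives
$$\|(I-\tilde A)\boldsymbol\eta_0\|^2+\|F\|_F^2\asymp R,\qquad \operatorname{tr}A\le C\operatorname{tr}A(\lambda,I).$$
Applying it between $W$ and $W'$ gives
$$\|(\tilde A'-\tilde A)\boldsymbol\eta_0\|+\|\tilde A'-\tilde A\|_F\le C\sqrt R\,\|W'-W\|,\qquad\|\tilde A'-\tilde A\|\le C\|W'-W\|.$$
Parts (a) and (b) follow by changing one factor at a time in (4.3) and in the formulas for $\mathbf v$ and $M$.

Part (c) uses the ordering argument of Kneip (1994) and Bellec and Yang (2020). Let $\mu_i$ be the coordinates of $W^{1/2}\boldsymbol\eta_0$ in the eigenbasis of $A$, and put
$$\phi(\lambda)=\sum_i(1-a_i)^2\mu_i^2-\sum_ia_i^2.$$
Every summand, taken with its sign, is nondecreasing in $\lambda$, and $|\phi|\le CR$. Polynomials are Lipschitz on $[0,1]$, and $(a-a')^2\le|a^2-a'^2|$ for $a,a'\ge0$. So for two values of $\lambda$,
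$$\|\mathbf v-\mathbf v'\|^2+\|M-M'\|_F^2\le C\sum_i(a_i-a_i')^2(\mu_i^2+1)\le C|\phi(\lambda)-\phi(\lambda')|.$$
Now divide the range of $\phi$ into intervals of length $c\rho^2$. □

**Proof of Lemma 4.2.** For $p\ge1$, put
$$\|(\mathbf v,M)\|_p=\sqrt p\,(\|\mathbf v\|+\|M\|_F)+p\|M\|.$$
For $Z$ of the form (4.4), the Gaussian tail bound and the Hanson–Wright inequality (Boucheron, Lugosi and Massart, 2013, Example 2.12) give $P\{|Z|>C\|(\mathbf v,M)\|_p\}\le e^{-p}$.

We use the following standard chaining bound. Suppose a set of pairs $(\mathbf v,M)$ has $\|\cdot\|_p\le\alpha$, and for each $j\ge1$ it is a union of at most $e^{C_1pj}$ sets of $\|\cdot\|_p$-diameter at most $C_12^{-j}\alpha$. Then
$$P\{\sup|Z|>C\alpha\}\le e^{-p},\tag{A.1}$$
with $C$ depending only on $C_1$. To see this, choose a point in each set and link successive levels, starting from zero. Level $j$ has at most $e^{2C_1pj}$ links, each of norm at most $C2^{-j}\alpha$. Apply the tail bound to each link with $(2C_1+2)pj$ in place of $p$, using $\|\cdot\|_{sp}\le s\|\cdot\|_p$ for $s\ge1$. The increments sum to at most $C\alpha\sum_jj2^{-j}$, and the failure probabilities sum to at most $e^{-p}$.

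For (a) and (b), take $p=2^i(d+u)$ and $t=p/\kappa^2$, for $i=0,1,\dots$. Recall that $\|W-I\|_F^2\le N$ on $\mathcal W_k$.

(a) Consider the set $\{W\in\mathcal W_k:\|W-I\|_F^2\le t\}$. Condition D.2 with radius $\min(t,N)^{1/2}$, combined with Condition D.1, gives $e^{dj}$ sets of Frobenius diameter at most $2^{-j}\sqrt t$ and operator diameter at most $2^{-j}$. So (A.1) applies to $Z_0$ with $\alpha=C\sqrt{pt}=C\kappa t$. Take a union bound over $i$. For each $W$, the least admissible $i$ has $t\le2\|W-I\|_F^2+(d+u)/\kappa^2$. Rescaling $\kappa$ by a constant gives (a).

(b) Split $\mathcal W_k$ into $e^{dj}$ sets of operator diameter at most $2^{-j}$. At one point of each set, split $\{R\le t\}$ by Lemma 4.1(c) with $\rho=2^{-j}\sqrt{t/p}$, which gives at most $1+Cp4^j$ parts. By Lemma 4.1(b), the product sets have diameter at most $C2^{-j}\sqrt{pt}$. So (A.1) applies with $\alpha=C\sqrt{pt}$, and we conclude as in (a). For $W=I$ no covariance partition is needed, and we take $p=2^iu$.

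(c) For integers $i,l\ge0$, put $t=2^i(d+u)$ and $p=t+l$. Consider $Z_f(\lambda,W)-Z_f(\lambda,I)$ on $\{R\le t,\ \omega\le2^{-l}\}$. By Lemma 4.1(b), its coefficients have norm at most $\alpha=C2^{-l}p$.

Here $\|W-I\|_F\le2^{-l}\sqrt N$, so the matrices split into $e^{dj}$ sets of operator diameter at most $2^{-l-j}$. Apply Lemma 4.1(c) with $\rho=2^{-l-j}$, both at $I$ and at one point of each set. This gives at most $e^{dj}(1+Ct4^{l+j})^2\le e^{Cpj}$ sets of diameter at most $C2^{-j}\alpha$.

By (A.1), the supremum is at most $C2^{-l}(t+l)$, except with probability $e^{-t-l}$. These probabilities sum to at most $Ce^{-u}$. For a given pair with $\omega>0$, choose $i$ and $l$ with $R\le t\le2R+d+u$ and $\omega\le2^{-l}\le2\omega$, and use $l2^{-l}\le1$. If $\omega=0$, then $W=I$ and there is nothing to prove. □

**Proof of Lemma 4.3.** We adapt the Hellinger affinity argument familiar from Barron and Cover (1991). For $h=32k\cdot2^i$, $i\ge0$, Condition D.3 provides a $1/n$-net in $\delta$ of the shell $\{W\notin\mathcal W_k:h/2<H(W)\le h\}$. The net has at most $e^{h/16}$ points, all in the shell. These shells cover $\mathcal W\setminus\mathcal W_k$.

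Suppose a feasible pair $(\lambda,W)$ in a shell has $G_q-\|\mathbf z\|^2\le k$, and let $W'$ be a net point within $1/n$ of $W$. In coordinates where $W=I$, (2.2) holds with $\|T-I\|\le C/n$, and
$$I-\tilde A'^2=(I+\tilde A')T(I+\tilde A)^{-1}(I-\tilde A^2).$$
Passing from $W$ to $W'$ therefore multiplies $S_q$ and $\operatorname{tr}A^q$ by at most $1+C/n$. It changes $\log|W|$ by at most 1.

Let $\lambda'$ be the least value with $\operatorname{tr}A^q(\lambda',W')\le2k$. It depends only on $W'$, and $\lambda'\le\lambda$. As $S_q$ is nondecreasing in $\lambda$,
$$\mathbf Y^T\Omega\mathbf Y-\|\mathbf z\|^2\le\log|W'|+k+1,\qquad\Omega=\frac{W'^{1/2}(I-P)W'^{1/2}}{1+C/n},\tag{A.2}$$
where $P=2A^q-A^{2q}$ is evaluated at $(\lambda',W')$. Note that $0\le P\le I$ and $\operatorname{tr}P\le4k$.

For every $\boldsymbol\eta_0$, Gaussian integration gives
$$E\exp\{(\|\mathbf z\|^2-\mathbf Y^T\Omega\mathbf Y)/4\}\le|(I+\Omega)/2|^{-1/2}.$$
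To bound the determinant, put $\Gamma=\{W'(I+W')^{-1}\}^{1/2}$ and $\rho=\|\Gamma\|^2$. Then $0\le\Gamma P\Gamma\le\rho I$ and $\operatorname{tr}(\Gamma P\Gamma)\le4k\rho$. Concavity gives $\log(1-y)\ge(y/\rho)\log(1-\rho)$ on $[0,\rho]$, so
$$\log|I+\Omega|\ge\log|I+W'|+\log|I-\Gamma P\Gamma|-C\ge\log|I+W'|-4k\log(1+\|W'\|)-C.$$

Since $H(W')=\log|(I+W')/2|-\frac12\log|W'|$, Markov's inequality bounds the probability of (A.2) by
$$C\exp\{k/4+2k\log(1+\|W'\|)-H(W')/2\}\le Ce^{-H(W')/4}\le Ce^{-h/8}.$$
The first inequality here uses $W'\notin\mathcal W_k$. Summing over net points and shells gives $C\sum_he^{-h/16}\le Ce^{-2k}$. □
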